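# The Critical Time Horizon for Drift Estimation in Langevin Diffusions with High-Pass Microstructure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a scalar drift parameter of a stationary multiscale overdamped Langevin diffusion in any dimension. The slow potential is known, dissipative, and grows like the $r$-th power of a norm, $r\ge2$. The Boltzmann factor of the fast potential is only known to be bounded above and below and to contain no wavelength longer than $\varepsilon$. We determine the minimax error on the logarithmic scale, uniformly in $\varepsilon\le1$, and find an explicit critical horizon $T_*=\exp(c_*\varepsilon^{-r/(r-1)})$. Up to $T_*^{1-\eta}$, an estimator that does not use $\varepsilon$ is $\sqrt T$-consistent and asymptotically normal. Beyond $T_*^{1+\eta}$, no estimator is uniformly $\sqrt T$-consistent, and for quadratic potentials the optimal exponent is given by the semicircle law. In one dimension, finite sums of periodic fast potentials have the same minimax exponent.

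## 1 Introduction

Fitting a homogenized equation to multiscale data is a problem of inference under misspecification. The statistical error decreases with the time horizon $T$, whereas the discrepancy between data and model is governed by the small-scale parameter $\varepsilon$. The maximum likelihood estimator of the homogenized model is asymptotically biased [18]. Remedies include subsampling [18], martingale-based estimating equations [14] and filtering [1]. Likelihood theory for a known microstructure in a small-noise regime is developed in [10].

Limits in which $T$ and $\varepsilon$ vary together were studied in [6] and applied by Borodavka, Krumscheid and Pavliotis [7] to a minimum distance estimator (MDE). For a one-dimensional Langevin diffusion with a $C^k$ slow potential and a periodic fast potential, [7, Proposition 4.3] gives asymptotic normality when $T=O(\varepsilon^{-\gamma})$ with $\gamma<2k$. This upper restriction on $T$ comes from the bias estimate in [7, Appendix A]. That estimate rests on one consequence of periodicity: the fast Boltzmann factor has no nonzero frequency below $2\pi/\varepsilon$. For Gaussian densities the corresponding oscillatory integrals are of order $\exp(-c/\varepsilon^2)$, as is exploited for density estimation in [5]. These works do not say whether a restriction on $T$ is unavoidable, and we know of no lower bound that does.

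In this work, we find out how far the absence of low frequencies can carry any estimator. The idea is the following. Up to time $T$, the process explores a region of radius of order $(\log T)^{1/r}$, and it sees the outer parts of this region poorly. On a bounded region, a function containing only high frequencies can imitate a change of the slow potential, provided that it is much larger elsewhere. Estimation breaks down once the large part can be hidden where the process rarely goes. By duality, the cost of hiding it is the value of a weighted extremal problem for band-limited functions, which we solve on the exponential scale.

Several ingredients are classical. The duality between two-point lower bounds and linear estimators, and the role of convex hulls, are due to Donoho and Liu [9]. Bounded high-pass functions were studied by Logan [16], and band-limited functions under a majorant by Beurling and Malliavin [4]. Our windows are products of those of van der Maas [21], combined in the way equilibrium measures are superposed in [8]. This leads to the Ullman distribution [20]. Related recovery problems for entire functions are treated in [3, 13].

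Our contributions, for stationary data and under Assumptions (V) below, are these.

- We prove a lower bound for all estimators over the class of high-pass microstructures. It holds locally around each periodic potential of [7] and excludes $\sqrt T$-consistency beyond an explicit horizon.
- We construct an estimator that attains the exponent of this bound without using $\varepsilon$. It is asymptotically normal up to the critical horizon, on the logarithmic scale, in every dimension and for slow potentials that are only $C^2$.
- In one dimension we obtain the same minimax exponent for finite sums of periodic potentials. For a single periodic potential, the lower bound persists for all time averages, and we bound the horizon of the MDE for every fixed weight.

Section 2 introduces the model and the rate. The main results are Proposition 3.2 in Section 3 and Proposition 4.2 in Section 4, and they are combined in Corollary 4.3. Section 5 treats periodic potentials in one dimension, and Section 6 discusses limitations. The extremal problem is solved in Appendix A.

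## 2 Problem Setting and Approach

Fix $d\in\mathbb N$, $\sigma>0$, $A>1$ and $\Theta=[\theta_-,\theta_+]$ with $0<\theta_-<\theta_+$. The following conditions on the slow potential $V\in C^2(\mathbb R^d;[0,\infty))$ are in force throughout.

**Assumptions (V).**

i) $|\nabla V|$ grows at most polynomially, and $x\cdot\nabla V(x)\ge c|x|^2-C$ for some $c,C>0$.

ii) There are $r\ge2$, $v>0$ and a unit vector $n$ such that, for every $\eta>0$ and some $C_\eta$,
$$(1-\eta)v|n\cdot x|^r-C_\eta\le V(x)\le(1+\eta)v|x|^r+C_\eta .$$

Condition i) implies $V(x)\ge c|x|^2-C$ with other constants. Condition ii) holds if $V(x)/\|x\|^r\to1$ at infinity for some norm. To see this, let $n$ maximize the norm on the Euclidean unit sphere, put $v=\|n\|^r$, and use a supporting hyperplane at $n$. Up to additive constants, this covers the three Langevin potentials in [7, Section 5].

For $\varepsilon\in(0,1]$ put $\Lambda:=2\pi/\varepsilon$. We write $\hat g(\xi)=\int e^{-i\xi\cdot x}g(x)\,dx$ and call the support of $\hat g$ the spectrum of $g$. A bounded or integrable function is *high-pass* if its distributional Fourier transform vanishes on $\{|\xi|<\Lambda\}$.

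**Definition 2.1.** The class $\mathcal W_\varepsilon$ consists of all $w\in C^2(\mathbb R^d)$ with bounded gradient such that $A^{-1}\le w\le A$ and $w-1$ is high-pass.

We observe on $[0,T]$ the stationary solution of
$$dX(t)=-\sigma\theta\nabla V(X(t))\,dt+\sigma\nabla\log w(X(t))\,dt+\sqrt{2\sigma}\,dW(t),\qquad\theta\in\Theta, \tag{2.1}$$
and denote its law by $\mathbb P_{\theta,w}$. The process is reversible with invariant density $\mu=\mu_{\theta,w}=Z^{-1}we^{-\theta V}$.

If $p\in C^2(\mathbb R^d)$ is $\mathbb Z^d$-periodic and $\max p-\min p\le\sigma\log A$, then
$$w_p(x):=e^{-p(x/\varepsilon)/\sigma}\Big/\int_{[0,1]^d}e^{-p(y)/\sigma}dy$$
belongs to $\mathcal W_\varepsilon$. With $w=w_p$, equation (2.1) is the multiscale equation of [7] with $\alpha=\sigma\theta$. Its homogenized drift is $-\theta\bar\sigma\nabla V$, where $\bar\sigma$ is the effective diffusivity. Since [7] takes $\bar\sigma$ as known, the task there is to estimate $\theta$.

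Constants $c,C>0$ may change from line to line. They may depend on $V,\Theta,\sigma,A$, on a tolerance $\eta$, and on $p$ when it is fixed. They never depend on $T,\varepsilon,\theta$ or $w$. The phrase "for large $T$" has the same uniformity.

Write $\langle h\rangle_T:=T^{-1}\int_0^Th(X(t))\,dt$ and $\bar h:=h-\mu(h)$, and let $\mathcal L$ be the generator. By i), $1+|x|^2$ is a Lyapunov function for $w=1$, uniformly on $\Theta$. Hence $\mu_{\theta,1}$ satisfies a Poincaré inequality $\mu(\bar\psi^2)\le C\mu(|\nabla\psi|^2)$ by [2]. The inequality survives bounded perturbations of the density [12]. For every $w$ with fixed positive upper and lower bounds, the spectral theorem therefore gives
$$\operatorname{Var}\langle h\rangle_T\le\frac2T\,\mu\big(\bar h(-\mathcal L)^{-1}\bar h\big)\le\frac CT\,\mu(h^2). \tag{2.2}$$
We also have $c\le Z\le C$.

The rate is expressed through the Ullman density on $[0,1]$,
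$$f(b):=\frac{2r}\pi\int_b^1\frac{t^{r-1}}{\sqrt{t^2-b^2}}\,dt,$$
which has integral one. Define
$$\Psi(\lambda):=\min_{0\le a\le1}\Big\{\lambda a+\int_a^1f(b)\,db\Big\},\qquad\lambda_*:=\sup_{0<a\le1}\frac1a\int_0^af(b)\,db .$$
The function $\Psi$ is concave and nondecreasing, $\Psi(0)=0$, and $\Psi(\lambda)=1$ exactly when $\lambda\ge\lambda_*$. In particular,
$$\min(1,\lambda/\lambda_*)\le\Psi(\lambda)\le\min(1,\lambda),\qquad\Psi(t\lambda)\le t\Psi(\lambda)\quad(t\ge1). \tag{2.3}$$
Given $T>1$ and $\varepsilon$, set
$$\ell:=\tfrac12\log T,\qquad R:=\Big(\frac{2\ell}{\theta_+v}\Big)^{1/r},\qquad\lambda:=\frac{\Lambda R}{\ell},\qquad N:=\ell\,\Psi(\lambda). \tag{2.4}$$
The optimal error will be roughly $e^{-N}=T^{-\Psi(\lambda)/2}$. By (2.3), $N\ge cR$ for large $T$, so every fixed power of $\ell$ is $e^{o(N)}$.

With $r':=r/(r-1)$, define the *critical horizon* by
$$\log T_*:=\Big(\frac{4\pi}{\lambda_*\varepsilon}\Big)^{r'}(\theta_+v)^{-1/(r-1)},\qquad\text{so that}\qquad\frac\lambda{\lambda_*}=\Big(\frac{\log T_*}{\log T}\Big)^{1/r'}. \tag{2.5}$$

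**Example 2.2.** Let $V(x)=\frac12x^\top Mx$, where $M$ is positive definite with largest eigenvalue $m$. Then $f(b)=\frac4\pi\sqrt{1-b^2}$, $\lambda_*=4/\pi$, and
$$T_*=\exp\Big(\frac{2\pi^4}{m\theta_+\varepsilon^2}\Big),\qquad e^{-N}=T^{-\frac1\pi\left(\arcsin y+y\sqrt{1-y^2}\right)},\qquad y^2:=\min\Big(1,\frac{\log T_*}{\log T}\Big).$$
For the double well $V(x)=\frac14(x^2-1)^2$ we have $f(b)=\frac8{3\pi}(1+2b^2)\sqrt{1-b^2}$, $\lambda_*\approx1.035$ and $\log T_*\approx44.3\,\theta_+^{-1/3}\varepsilon^{-4/3}$.

## 3 A lower bound for all estimators

Put $P(t):=(1-|t|^r)_+$ and $\|g\|_*:=\|g\|_{W^{1,1}}+\|g\|_{W^{1,\infty}}$. Fix an even smooth probability density $\chi$ supported in the unit ball. The first lemma makes an arbitrary function high-pass by a correction that is small where the process spends its time.

**Lemma 3.1.** *Let $R_1>0$ and $N_1:=\ell\Psi(\Lambda R_1/\ell)$. For every real $F\in L^1(\mathbb R^d)$ there is a real smooth function $\varrho$, with all derivatives bounded and integrable, such that $F-\varrho$ is high-pass and*
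$$\|\varrho\|_*\le C\Lambda^{d+1}e^{N_1}\|F\|_{L^1},$$
$$|\varrho(x)|+|\nabla\varrho(x)|\le C\Lambda^{d+1}\|F\|_{L^1}\exp\Big(N_1-\ell P\Big(\frac{|n\cdot x|+1}{R_1}\Big)\Big).$$

*Proof.* On the unit ball we have $\hat\chi\ge\cos1$. So there is a real Schwartz function $\psi$ with $\hat\psi\hat\chi=1$ on that ball. Put $\psi_\Lambda:=\Lambda^d\psi(\Lambda\cdot)$ and $\chi_\Lambda:=\Lambda^d\chi(\Lambda\cdot)$. For every real Schwartz function $G$ with spectrum in $\{|\xi|\le\Lambda\}$, Proposition A.2 gives
$$\Big|\int G\,(\psi_\Lambda*F)\,dx\Big|\le Ce^{N_1}\|F\|_{L^1}\sup_x|G(x)|e^{-\ell P(n\cdot x/R_1)} .$$
By the Hahn–Banach and Riesz theorems in $C_0(\mathbb R^d)$, there is a signed measure $\nu$ with
$$\int e^{\ell P(n\cdot x/R_1)}\,d|\nu|\le Ce^{N_1}\|F\|_{L^1} \tag{3.1}$$
and $\int G\,d\nu=\int G(\psi_\Lambda*F)\,dx$ for all such $G$. Thus $\hat\nu=\hat\psi_\Lambda\hat F$ on $\{|\xi|<\Lambda\}$, and $\varrho:=\chi_\Lambda*\nu$ satisfies $\hat\varrho=\hat F$ there. Both estimates follow from (3.1), because $\chi_\Lambda$ is supported in the unit ball and $P$ is nonnegative and nonincreasing on $[0,\infty)$. ∎

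**Proposition 3.2.** *Let $p\in C^2(\mathbb R^d)$ be $\mathbb Z^d$-periodic with $\max p-\min p<\sigma\log A$. Let $\eta\in(0,1)$ and $\delta:=e^{-(1+\eta)N}$. For large $T$ and every $\varepsilon\in(0,1]$ there is $\tilde w\in\mathcal W_\varepsilon$ such that*
$$\|\tilde w-w_p\|_*\le e^{-\eta N/3},\qquad\mathrm{KL}\big(\mathbb P_{\theta_+,w_p}\,\big|\,\mathbb P_{\theta_+-\delta,\tilde w}\big)\le e^{-\eta N/3}.$$
*Consequently, under one of these two laws, any estimator of $\theta$ errs by at least $\delta/2$ with probability at least $\frac12-e^{-\eta N/6}$.*

*Proof.* Write $w=w_p$ and $\mu=\mu_{\theta_+,w}$. For a candidate $\tilde w$ put $\phi:=\log(\tilde w/w)+\delta V$. The two drifts differ by $\sigma\nabla\phi$, and the second invariant density is proportional to $e^\phi\mu$. By Girsanov's theorem, the Kullback–Leibler divergence is
$$\mathrm{KL}=\log\mu(e^\phi)-\mu(\phi)+\frac{\sigma T}4\mu(|\nabla\phi|^2). \tag{3.2}$$
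The first two terms together are at most $C(\|\tilde w-w\|_\infty+\delta)$. If $\lambda\ge\lambda_*$, then $N=\ell$ and $T\delta^2=e^{-2\eta N}$, so $\tilde w=w$ works.

Now let $\lambda<\lambda_*$. Then $\Lambda\le C\ell$, and hence $|\nabla w|\le C\ell$. Fix a smooth compactly supported cutoff $\omega$ equal to one on the unit ball, and put
$$F:=\omega(\cdot/\ell)\,w\,(e^{-\delta V}-1).$$
Polynomial growth gives $\|F\|_*\le\ell^C\delta$. Apply Lemma 3.1 with $R_1:=(1+\eta/2)R$. By (2.3), $\delta e^{N_1}\le e^{-\eta N/2}$. Therefore $\tilde w:=w+F-\varrho$ satisfies
$$\|\tilde w-w\|_*\le\ell^Ce^{-\eta N/2}.$$
Since $F-\varrho$ is high-pass and $w$ stays away from $A^{\pm1}$, we have $\tilde w\in\mathcal W_\varepsilon$ for large $T$.

It remains to bound the last term of (3.2). Abbreviate $t(x):=(|n\cdot x|+1)/R_1$. On $\{|x|<\ell\}$ we have $\tilde w=we^{-\delta V}-\varrho$. Hence $\phi=\log(1-\varrho e^{\delta V}/w)$ there, and
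$$|\nabla\phi(x)|\le\ell^Ce^{-\eta N/2}e^{-\ell P(t(x))}.$$
The constant $2\ell/R_1^r=\theta_+v(1+\eta/2)^{-r}$ is smaller than $\theta_+v$. Assumption ii) thus yields
$$\theta_+V(x)\ge2\ell\,t(x)^r-C\ge2\ell\big(1-P(t(x))\big)-C,$$
so that $T\mu(x)\le Ce^{2\ell P(t(x))}$. The exponential weights cancel, and
$$T\int_{|x|<\ell}|\nabla\phi|^2\mu\,dx\le\ell^Ce^{-\eta N}.$$
On $\{|x|\ge\ell\}$ we use $|\nabla\phi|\le C\ell+|\nabla V|$ and $V\ge c|x|^2-C$. This region contributes at most $Ce^{2\ell-c\ell^2}$. Since $\ell^C=e^{o(N)}$, both asserted bounds follow.

Finally, the events $\{|\hat\theta-\theta_+|<\delta/2\}$ and $\{|\hat\theta-\theta_++\delta|<\delta/2\}$ are disjoint. By Pinsker's inequality, the two error probabilities sum to at least $1-\sqrt{\mathrm{KL}/2}$. ∎

**Remark 3.3.** The estimator may depend on $\varepsilon$, $\sigma$ and $p$, and hence on $\bar\sigma$. For $T\ge T_*$, (2.3) and (2.5) give $N\ge\frac12\log T_*$. The obstruction is then a high-pass perturbation of the periodic Boltzmann factor of size at most $T_*^{-\eta/6}$, which is smaller than any power of $\varepsilon$. Since the two laws merge in total variation, they have the same homogenized limit as $\varepsilon\to0$.

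## 4 An estimator that attains the bound

Reweighting the occupation measure by $e^{tV}$ makes it flat on large scales precisely when $t=\theta$. We estimate $\theta$ by requiring that two nearly band-limited windows receive the same reweighted mass.

Fix $\eta\in(0,1)$, and choose $\beta\in(0,1)$ such that $q:=1+\beta$ satisfies $q^{-10}\ge1-\eta$. Since $\varepsilon$ is unknown, we work with the grid
$$\lambda_j:=\lambda_*q^{-j},\qquad N_j:=\ell\Psi(\lambda_j),\qquad0\le j\le J,$$
where $J$ is the first index with $q^5\lambda_J\le2\pi R/\ell$. Then $J\le C\log\ell$ and $N_j\ge cR$.

Call $j$ *admissible* if $q^5\lambda_j\le\lambda$. The index $J$ is admissible for every $\varepsilon\le1$. By (2.3), the smallest admissible index $j_*$ satisfies
$$N_{j_*}\ge q^{-6}N. \tag{4.1}$$

For each $j$, let $Y$ be the random vector of Proposition A.3 with parameters $(\beta,\lambda_j,\ell)$. Put $Y':=RY/q$ and $s:=(\ell/N_j)^{1/r}\ge1$, and define
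$$g_0(x):=\mathbb E\big[\mathbf 1_{\{|Y|\le1\}}\chi(x-Y')\big],\qquad g(x):=g_0(x-Bsn)-g_0(x).$$
These are deterministic, uniformly bounded, compactly supported functions. We suppress their dependence on $j$.

**Lemma 4.1.** *There is a constant $B$ such that the following holds for large $T$ and every admissible $j$.*

a) *If $k$ is the sum of a constant and a bounded high-pass function, then $|\int gk\,dx|\le C\|k\|_\infty e^{-(1+\beta/2)N_j}$.*

b) *For $w\in\mathcal W_\varepsilon$ we have $cs^r\le\int gVw\,dx\le Cs^r$. Moreover, $\int|g|V^2dx\le Cs^{2r}$.*

c) *On the support of $g$ we have $\theta_+V\le2\ell+C$, and*
$$\int g^2(1+V/s^r)^2e^{\theta_+V}dx\le CTe^{-2N_j}.$$

*Proof.* a) The density of $Y'$ has spectrum in the ball of radius
$$\frac qR\big((1+3\beta)\lambda_j\ell+1\big)\le\frac\Lambda q+\frac qR<\Lambda .$$
Hence $\mathbb Ek(x+Y')$ does not depend on $x$. Without the indicator in $g_0$, the integral would therefore vanish. By (A.4), the indicator changes it by at most $2\|k\|_\infty\mathbb P(|Y|>1)\le C\|k\|_\infty e^{-(1+\beta/2)N_j}$.

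b) Since $r\ge2$, we have $|Y'|\le Cs\sqrt{N_j}\,|Y|$. By (A.4), $\mathbb E|Y'|^m\le C_ms^m$. In particular $\int g_0Vw\,dx\le Cs^r$, with $C$ independent of $B$. For large $B$ and $T$, the event $\{|Y|\le1,\ |Y'|+1\le Bs/2\}$ has probability at least $1/2$. Assumption ii) then gives
$$\int g_0(x-Bsn)V(x)w(x)\,dx\ge\frac1{2A}\Big(\frac v2\Big(\frac{Bs}2\Big)^r-C\Big).$$
Fixing $B$ large proves the lower bound. The upper bounds follow from the moments of $Y'$.

c) If $|x-Y'|\le Bs+1$, then $|x|\le\max(\sqrt q\,|Y'|,Cs)$. Assumption ii) gives $\theta_+V(x)/2\le q\ell|x/R|^r+C$. For such $x$ it follows that
$$\tfrac12\theta_+V(x)\le\max(\ell|Y|^r,Cs^r)+C,\qquad1+V(x)/s^r\le C(1+\sqrt{N_j}\,|Y|)^r .$$
The claim about the support follows, since $s^r=\ell/N_j$ and $N_j\to\infty$. By Minkowski's inequality, (A.4) and (A.5), the square root of the integral is at most $C(e^{\ell-N_j}+e^{Cs^r})$. Finally, $s^r=1+(\ell-N_j)/N_j$, so $e^{Cs^r}\le Ce^{\ell-N_j}$ for large $T$. ∎

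The estimator is defined in three steps.

1. Put $L:=\ell/(2\theta_+)$ and $E:=\{L\le V\le2L\}$. Let $\tilde\theta$ solve $Q(t):=|E|^{-1}\langle\mathbf 1_Ee^{tV}\rangle_T=1$. If there is no solution, set $\tilde\theta:=\theta_+$.
2. For each $j$, put $S_j(t):=\langle ge^{tV}\rangle_T$. Let $\hat\theta_j$ be the smallest minimizer of $|S_j(t)|$ over $|t-\tilde\theta|\le2C_0/\ell$, with $C_0$ as in (4.2) below.
3. Following Lepskii [15], let $\hat\jmath$ be the smallest $j$ for which the intervals $[\hat\theta_i-\ell e^{-N_i},\hat\theta_i+\ell e^{-N_i}]$, $j\le i\le J$, have a common point. Set $\hat\theta_T:=\hat\theta_{\hat\jmath}$.

Besides the data, the construction uses only $V,\Theta,A$ and $\eta$.

**Proposition 4.2.** *The following holds as $T\to\infty$, uniformly in $\theta\in\Theta$ and $w\in\mathcal W_\varepsilon$.*

i) *Uniformly in $\varepsilon\in(0,1]$,*
$$\mathbb P_{\theta,w}\big(|\hat\theta_T-\theta|>e^{-(1-\eta)N}\big)\to0 .$$

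ii) *Uniformly over all $\varepsilon$ with $T\le T_*^{1-\eta}$, the law of $\sqrt T(\hat\theta_T-\theta)/\tau$ converges to $\mathcal N(0,1)$, for deterministic numbers $\tau=\tau(T,\theta,w)\in[c,C]$.*

*Proof.* We begin with $\tilde\theta$. The set $E$ lies in a ball of radius $C\sqrt\ell$. Since $\nabla V$ grows polynomially, $E$ contains a ball of radius $\ell^{-C}$ around a point where $V=3L/2$. The mean of $Q(\theta)$ lies in $[c,C]$. By (2.2), its variance is at most
$$\frac{Ce^{2\theta_+L}}{|E|T}\le\ell^CT^{-1/2}.$$
Moreover, $(\log Q)'\ge L$ whenever $Q\not\equiv0$. Hence, for a constant $C_0=C_0(V,\Theta,A)$,
$$\mathbb P_{\theta,w}(|\tilde\theta-\theta|>C_0/\ell)\le\ell^CT^{-1/2}. \tag{4.2}$$
Off this event, the search interval in step 2 contains $\{|t-\theta|\le C_0/\ell\}$ and is contained in $I:=\{|t-\theta|\le3C_0/\ell\}$.

Let $j$ be admissible. We have $\mathbb ES_j(\theta)=Z^{-1}\int gw\,dx$. Lemma 4.1 and (2.2) give
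$$|\mathbb ES_j(\theta)|\le Ce^{-(1+\beta/2)N_j},\qquad\mathbb ES_j(\theta)^2\le Ce^{-2N_j}. \tag{4.3}$$
Likewise, $D_j:=\mathbb ES_j'(\theta)$ lies in $[cs^r,Cs^r]$, and $\operatorname{Var}S_j'(\theta)\le Cs^{2r}e^{-2N_j}$. For $t\in I$ we have $e^{tV}\le Ce^{\theta V}$ on the support of $g$, so $\mathbb E\sup_I|S_j''|\le Cs^{2r}$. Therefore
$$\mathbb E\sup_I|S_j'-D_j|\le Cs^re^{-N_j}+\frac{Cs^{2r}}\ell\le\frac{CD_j}{N_j}. \tag{4.4}$$

By (4.2)–(4.4), outside an event of probability $C/R$, we have $|\tilde\theta-\theta|\le C_0/\ell$, $S_j'\ge D_j/2$ on $I$, and $2|S_j(\theta)|/D_j\le C_0/\ell$. In that case $\hat\theta_j$ is the unique zero of $S_j$ in $I$, and $|\hat\theta_j-\theta|\le2|S_j(\theta)|/D_j$. Chebyshev's inequality yields
$$\mathbb P_{\theta,w}\big(|\hat\theta_j-\theta|>\ell e^{-N_j}\big)\le C/R .$$
With probability at least $1-C(\log\ell)/R$, all admissible intervals in step 3 thus contain $\theta$. Then $\hat\jmath\le j_*$ and $|\hat\theta_T-\theta|\le3\ell e^{-N_{j_*}}$. Together with (4.1), this proves i).

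If $T\le T_*^{1-\eta}$, then (2.5) and $r'\le2$ give $\lambda\ge q^5\lambda_*$. So $j_*=0$, and $\hat\jmath=0$ with probability tending to one. For $j=0$ we have $N_0=\ell$ and $s=1$. Put $h:=ge^{\theta V}$. By (4.3) and (4.4),
$$\sqrt T(\hat\theta_T-\theta)=-D_0^{-1}\sqrt T\langle\bar h\rangle_T+o_{\mathbb P}(1).$$
For fixed $M$, the function $h\mathbf 1_{\{V\le M\}}$ is uniformly bounded. By Lemma 4.1 c), the remainder $h\mathbf 1_{\{V>M\}}$ has norm at most $C/M$ in $L^2(\mu)$. Apply Lemma A.4 to the first part and (2.2) to the second, and let $M\to\infty$. This gives a uniform normal approximation with variance
$$\tau^2:=2D_0^{-2}\mu\big(\bar h(-\mathcal L)^{-1}\bar h\big)\le C .$$
Finally, $\mu(\bar hV)=D_0+o(1)$, and the Cauchy–Schwarz inequality gives
$$\mu(\bar hV)^2\le\sigma\mu(|\nabla V|^2)\,\mu\big(\bar h(-\mathcal L)^{-1}\bar h\big).$$
Hence $\tau\ge c$. ∎

Let $\mathcal E(T,\varepsilon)$ be the infimum of all $\delta$ for which some estimator satisfies $\mathbb P_{\theta,w}(|\hat\theta-\theta|>\delta)\le1/4$ on all of $\Theta\times\mathcal W_\varepsilon$.

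**Corollary 4.3.** *As $T\to\infty$, uniformly in $\varepsilon\in(0,1]$,*
$$\log\mathcal E(T,\varepsilon)=-\big(\tfrac12+o(1)\big)\Psi(\lambda)\log T .$$
*For fixed $\eta\in(0,1)$, the quantity $\sqrt T\,\mathcal E$ stays bounded if $T\le T_*^{1-\eta}$ and grows at least like a power of $T$ if $T\ge T_*^{1+\eta}$. For fixed $\varepsilon$,*
$$\log\mathcal E(T,\varepsilon)\sim-\frac{2\pi}\varepsilon\Big(\frac{\log T}{\theta_+v}\Big)^{1/r}.$$

*Proof.* Combine Proposition 3.2 for $p=0$ with Proposition 4.2, and recall (2.5). For fixed $\varepsilon$ we have $\lambda\to0$. The minimizer $a$ in the definition of $\Psi$ then tends to one, so $\Psi(\lambda)\sim\lambda$ and $N\sim\Lambda R$. ∎

## 5 Periodic fast potentials in one dimension

Throughout this section, $d=1$.

### 5.1 Sums of periodic potentials

Rough energy landscapes are often modeled by sums of periodic functions; see [22]. Let $\mathcal U_\varepsilon$ consist of all finite sums $U(x)=\sum_ip_i(x/\varepsilon_i)$ with 1-periodic $p_i\in C^2$, $0<\varepsilon_i\le\varepsilon$ and $\sum_i\|p_i\|_\infty\le A$. The number of terms is unrestricted. The data follow (2.1) with $w=e^{-U/\sigma}$. Here it is the potential that has no low frequencies, while its Boltzmann factor may have some.

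**Proposition 5.1.** *Define $\mathcal E$ with $\mathcal U_\varepsilon$ in place of $\mathcal W_\varepsilon$. Then again $\log\mathcal E(T,\varepsilon)=-(1+o(1))N$ as $T\to\infty$, uniformly in $\varepsilon\in(0,1]$.*

*Proof.* For the lower bound, compare $(\theta_+,0)$ with $(\theta_+-\delta,U)$, where $\delta=e^{-(1+\eta)N}$. If $\lambda\ge\lambda_*$, take $U=0$. Otherwise, follow the proof of Proposition 3.2 with $F:=\delta\,\omega(\cdot/\ell)V$ and $U:=\sigma(F-\varrho)$. Now $\phi=\delta V-U/\sigma$ equals $\varrho$ on $(-\ell,\ell)$. The same estimates show that $\|U\|_*$ and (3.2) tend to zero.

We still have to replace $U$ by a finite sum. The function $\hat U$ is continuous and vanishes on $(-\Lambda,\Lambda)$. We have $\|\hat U\|_{L^1}\le C\|U\|_{H^1}\to0$, and $\xi\hat U(\xi)$ is integrable because $U\in H^2$. Suitable Riemann sums of the Fourier inversion integral therefore lie in $\mathcal U_\varepsilon$, are bounded in $C^1$, and converge to $U$ in $C^1_{\rm loc}$. For fixed $T$ and $\varepsilon$, dominated convergence applies to (3.2). This proves the lower bound.

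For the upper bound, let $\hat\mu$ be the continuous density of the normalized occupation measure of $X$. Take the function $g$ of index $j_*$ and set
$$\hat\theta:=-\int g\log(\hat\mu\vee T^{-2})\,dx\Big/\int gV\,dx .$$
We have $\log\mu=-\theta V-U/\sigma-\log Z$. By Lemma 4.1 a) and b), replacing $\hat\mu\vee T^{-2}$ by $\mu$ in this formula gives $\theta+O(e^{-N_{j_*}})$.

Let $x\in\operatorname{supp}g$. Choose an interval $I$ around $x$ of length $\ell^{-C}$ on which $V$ varies by at most one, so that $\mu$ is comparable to $\mu(x)$ on $I$. If $\mu(\psi)=0$, the Sobolev and Poincaré inequalities give
$$\sup_I\psi^2\le\ell^C\mu(\psi'^2)/\mu(x).$$
For a bounded probability density $k$ on $I$, it follows that $\mu(k\psi)^2\le\ell^C\mu(x)\mu(\psi'^2)$. Hence $\mu(\bar k(-\mathcal L)^{-1}\bar k)\le\ell^C\mu(x)$. Let $k$ concentrate at $x$. Then (2.2) and Fatou's lemma yield
$$\mathbb E|\hat\mu(x)-\mu(x)|^2\le\ell^C\mu(x)/T .$$
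By Lemma 4.1 c), $c/T\le\mu\le C$ on $\operatorname{supp}g$. There we thus have $|\log(\hat\mu\vee T^{-2})-\log\mu|\le C\ell\,|\hat\mu/\mu-1|$. The support has length at most $CR$, so the Cauchy–Schwarz inequality and Lemma 4.1 c) give
$$\mathbb E|\hat\theta-\theta|\le Ce^{-N_{j_*}}+\ell^C\int\frac{|g|}{\sqrt{T\mu}}\,dx\le\ell^Ce^{-N_{j_*}} .$$
Markov's inequality and (4.1) finish the proof, since $\eta$ is arbitrary. ∎

### 5.2 A single periodic potential

Let $\mathcal S_\varepsilon:=\{1+\frac12\cos(\xi x+b):|\xi|\ge\Lambda,\ b\in\mathbb R\}$. Each element gives exactly the model of [7], with a translate of one fixed profile and a period at most $\varepsilon$. To first order, the MDE is a time average [7, Proposition 3.5]. For time averages, the lower bound already holds in this family.

**Proposition 5.2.** *Let $\eta\in(0,1)$ and $\delta=e^{-(1+\eta)N}$. For large $T$, every $\varepsilon\in(0,1]$ and every bounded measurable $h$, which may depend on $T$ and $\varepsilon$,*
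$$\max_{\theta\in\{\theta_+-\delta,\theta_+\}}\ \sup_{w\in\mathcal S_\varepsilon}\mathbb E_{\theta,w}\big(\langle h\rangle_T-\theta\big)^2\ge\delta^2/20 .$$

*Proof.* Put $k:=h-\theta$. By the spectral theorem, $\mathbb E\langle k\rangle_T^2=\mu(k\,m(-T\mathcal L)k)$ with $m(t)=2(t-1+e^{-t})/t^2$ and $m(0)=1$. The inequalities $0\le1-(1+t)e^{-t}\le t^2/2$ give $1\le(1+t)m(t)\le2$. The mean square error therefore lies between $H(\mu)$ and $2H(\mu)$, where
$$H(\mu):=\mu\big(k(1-T\mathcal L)^{-1}k\big)=\sup_{\psi\in C_c^\infty}\mu\big(2k\psi-\psi^2-\sigma T\psi'^2\big).$$
As a supremum of linear functionals, $H$ is convex in $\mu$.

Take $\tilde w$ from Proposition 3.2 with $p=0$. The Fourier transform of $\tilde w-1$ vanishes on $(-\Lambda,\Lambda)$, and its $L^1$-norm is at most $C\|\tilde w-1\|_{H^1}\to0$. By Fourier inversion, $\tilde w$ is a mixture of elements of $\mathcal S_\varepsilon$; any unused mass is split equally between $1\pm\frac12\cos(\Lambda x)$. The constant $1$ is such a mixture as well.

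Hence both invariant densities in Proposition 3.2 are mixtures of densities $\mu_{\theta,w}$ with $w\in\mathcal S_\varepsilon$. One of the two mean square errors is at least $(\frac18-o(1))\delta^2$, and passing to $\mathcal S_\varepsilon$ costs at most a factor two. ∎

For comparison, we record what the classical uncertainty principle says about the MDE itself. Let $\mathscr C_t$ be the characteristic function of $\mu_{t,1}$ and $\hat{\mathscr C}_T(u):=\langle e^{iu\,\cdot}\rangle_T$. For a probability density $\varphi$, the MDE minimizes $\|\hat{\mathscr C}_T-\mathscr C_t\|_{L^2(\varphi)}$ over $t\in\Theta$.

We use the theorems of Hardy [11] for $r=2$ and Morgan [17] for $r>2$. They state that $G=0$ whenever $|G(x)|\le Ce^{-a|x|^r}$, $|\hat G(\xi)|\le Ce^{-b|\xi|^{r'}}$ and
$$br'(ar)^{1/(r-1)}>\sin\frac\pi{2(r-1)} .$$

**Proposition 5.3.** *Fix $\varphi$ and an interior point $\theta$ of $\Theta$, and let $T=\exp(\gamma\varepsilon^{-r'})$ with $\gamma>0$. Suppose that the error of the MDE is $O_{\mathbb P}(T^{-1/2})$ as $\varepsilon\to0$, both for $w=1+\frac12\cos(\Lambda x)$ and for $w=1+\frac12\sin(\Lambda x)$. Then*
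$$\gamma\le\frac2{r'}(2\pi)^{r'}(r\theta v)^{-1/(r-1)}\sin\frac\pi{2(r-1)} .$$

*Proof.* The function $M(t):=\operatorname{Re}\langle\hat{\mathscr C}_T-\mathscr C_t,\partial_t\mathscr C_t\rangle_{L^2(\varphi)}$ vanishes at interior minimizers. It has a deterministic Lipschitz constant, because $|\hat{\mathscr C}_T|\le1$ and the first two $t$-derivatives of $\mathscr C_t$ are bounded. Hence $M(\theta)=O_{\mathbb P}(T^{-1/2})$.

Now $M(\theta)=\langle h\rangle_T$ for a fixed bounded real function $h$ with $\mu_{\theta,1}(h)=0$. We have $h\ne0$, because
$$\partial_t\mu_{t,1}(h)|_{t=\theta}=\|\partial_\theta\mathscr C_\theta\|^2_{L^2(\varphi)}$$
and $\partial_\theta\mathscr C_\theta$ is a nonzero entire function. By (2.2), $\mu_{\theta,w}(h)=O(T^{-1/2})$ for both choices of $w$. Thus $G:=he^{-\theta V}$ satisfies $|\hat G(\xi)|\le C\exp(-\frac\gamma2|\xi/2\pi|^{r'})$. Apply the quoted theorems and let $a\uparrow\theta v$. ∎

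For quadratic $V$, this bound on $\log T$ is $2/\pi^2$ times the value of $\log T_*$ at $\theta_+=\theta$. So no fixed weight takes the MDE to the critical horizon.

## 6 Conclusions

For high-pass microstructures, some upper restriction on the time horizon is necessary for $\sqrt T$-consistency. The correct restriction is exponential in $\varepsilon^{-r/(r-1)}$. Under Assumptions (V), it depends on the slow potential only through its growth in the steepest direction, and additional smoothness does not change it. Since $T_*$ is enormous for small $\varepsilon$, the practical message is that polynomial restrictions can be removed by changing the estimator.

The results have limits. The lower bound for all estimators concerns classes larger than the periodic model of [7]. For a single periodic potential, we proved bounds only for time averages and the MDE. Some such qualification is needed, because for known $p$ and $\varepsilon$ the model is a regular parametric one. We also assumed stationarity and a scalar parameter, and we located the transition only on the logarithmic scale. The behavior for $\log T\sim\log T_*$ remains open.

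## Appendix A. Technical results

In A.1–A.3, the numbers $\lambda,\ell,R>0$ are free parameters. We first record two properties of $f$.

The first concerns its shape. Two substitutions give
$$f(b)=\frac{2r}\pi\int_0^{\sqrt{1-b^2}}(b^2+t^2)^{r/2-1}dt=\frac{2r}\pi b^{r-1}\int_1^{1/b}\frac{y^{r-1}}{\sqrt{y^2-1}}\,dy .$$
The first form shows that $f$ is continuous on $[0,1]$, that $f(1)=0$, and that
$$f'(b)=\frac{2rb}\pi\Big[(r-2)\int_0^{\sqrt{1-b^2}}(b^2+t^2)^{r/2-2}dt-\frac1{\sqrt{1-b^2}}\Big].$$
So $f'<0$ near one. If $r>2$, then $f'>0$ near zero, by Fatou's lemma and $(r-2)\int_0^1t^{r-4}dt>1$. The second form gives
$$bf'(b)=(r-1)f(b)-\frac{2r}{\pi\sqrt{1-b^2}} .$$
Differentiating shows that $f''<0$ at every zero of $f'$. Hence there is $b_0\in[0,1)$ with $f'>0$ on $(0,b_0)$ and $f'<0$ on $(b_0,1)$, and $b_0=0$ exactly when $r=2$.

The second property is the Abel inversion formula
$$P(x)=-\int_0^1\sqrt{(b^2-x^2)_+}\,f'(b)\,db,\qquad x\in\mathbb R. \tag{A.1}$$
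For $0\le x<1$, integration by parts and Fubini's theorem turn the right side into
$$\frac{2r}\pi\int_x^1t^{r-1}\int_x^t\frac{b\,db}{\sqrt{(b^2-x^2)(t^2-b^2)}}\,dt .$$
The inner integral equals $\pi/2$, which proves (A.1). The case $x=0$ also gives $\int_0^1f=1$.

**Lemma A.1.** *For $0<\lambda\le\lambda_*$ there is $a\in[b_0,1)$, positive if $\lambda<\lambda_*$, such that*
$$\int_a^1|f'(b)|\,db=\lambda,\qquad\int_a^1b|f'(b)|\,db=\Psi(\lambda). \tag{A.2}$$
*The function*
$$u(z):=\int_a^1\operatorname{Re}\sqrt{b^2-z^2}\;|f'(b)|\,db,\qquad z\in\mathbb C,$$
*defined with the principal root, satisfies $u(x)\le\min(P(x),\Psi(\lambda))$ for real $x$, and $u(x)=P(x)$ for real $|x|\ge a$.*

*Proof.* If $r=2$ and $\lambda=\lambda_*=f(0)$, then $a=0$ satisfies (A.2). In every other case, the minimum defining $\Psi(\lambda)$ is attained at some $a>0$. This is clear for $\lambda<\lambda_*$, where $\Psi(\lambda)<1$. For $r>2$ and $\lambda=\lambda_*$, it holds because $f$ increases near zero, so the supremum defining $\lambda_*$ is attained.

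Since $f(1)=0$, this minimizer is interior. Thus $f(a)=\lambda$ and $f'(a)\le0$. Hence $a\ge b_0$, and integration by parts gives (A.2).

For real $x$ we clearly have $u(x)\le u(0)=\Psi(\lambda)$. By (A.1),
$$P(x)-u(x)=\int_0^ak(b)\big(-bf'(b)\big)\,db,\qquad k(b):=\sqrt{(1-x^2/b^2)_+} .$$
This vanishes if $|x|\ge a$, and it is nonnegative if $b_0=0$. If $b_0>0$, note that $k$ is nonnegative and nondecreasing, and that $-f'$ changes sign from negative to positive at $b_0$. The integral is therefore at least
$$k(b_0)\int_0^a\big(-bf'(b)\big)\,db=k(b_0)\big(1-\Psi(\lambda)\big)\ge0 .$$
∎

**Proposition A.2.** *If $G$ is a Schwartz function on $\mathbb R^d$ with spectrum in $\{|\xi|\le\Lambda\}$, then*
$$\sup_x|G(x)|\le e^{\ell\Psi(\Lambda R/\ell)}\sup_x|G(x)|e^{-\ell P(n\cdot x/R)} . \tag{A.3}$$

*Proof.* Put $\lambda:=\Lambda R/\ell$. For $\lambda\ge\lambda_*$ the claim follows from $P\le1$. Let $\lambda<\lambda_*$ and $G\ne0$, and let $M$ be the supremum on the right. Fix $x'\perp n$. The entire function $g(z):=G(x'+Rzn)$ satisfies $|g(z)|\le\|\hat G\|_{L^1}e^{\ell\lambda|\operatorname{Im}z|}$.

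The function $u$ of Lemma A.1 is continuous on $\mathbb C$ and harmonic off $\Gamma:=\{x\in\mathbb R:|x|\ge a\}$. Moreover,
$$2\big(\operatorname{Re}\sqrt{b^2-z^2}\big)^2=|b^2-z^2|+\operatorname{Re}(b^2-z^2)\ge2(\operatorname{Im}z)^2,$$
so $u(z)\ge\lambda|\operatorname{Im}z|$ by (A.2).

Thus $\log|g|-\ell u$ is subharmonic and bounded above on $\mathbb C\setminus\Gamma$. It is at most $\log M$ on $\Gamma$, where $u=P$. The set $\Gamma$ is not polar, so the extended maximum principle [19, Theorem 3.6.9] allows us to disregard the boundary point at infinity. For real $x$ we obtain $|g(x)|\le Me^{\ell u(x)}\le Me^{\ell\Psi(\lambda)}$. ∎

The next construction provides nonnegative functions that nearly attain the exponent in (A.3).

**Proposition A.3.** *Let $\beta\in(0,1)$, $0<\lambda\le\lambda_*$ and $N:=\ell\Psi(\lambda)\ge1$. There is a random vector $Y$ in $\mathbb R^d$ with a Schwartz density whose spectrum lies in $\{|\xi|\le(1+3\beta)\lambda\ell+1\}$, such that for all $m\ge0$*
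$$\mathbb P(|Y|>1)\le Ce^{-(1+\beta/2)N},\qquad\mathbb E|Y|^m\le C_mN^{-m/2}, \tag{A.4}$$
$$\mathbb E\big[\mathbf 1_{\{|Y|\le1\}}e^{\ell|Y|^r}(1+\sqrt N|Y|)^m\big]\le C_me^{\ell-N}. \tag{A.5}$$
*The constants depend only on $\beta,r,d,m$.*

*Proof.* Write $\Psi=\Psi(\lambda)$ and $\kappa(t):=1-\sqrt{(1-t^2)_+}$ for $t\ge0$. The function $\kappa$ is nondecreasing, and $\frac12\min(t^2,1)\le\kappa(t)\le\min(t^2,1)$. Lemma A.1 gives
$$\int_a^1\kappa(t/b)\,b|f'(b)|\,db=\Psi-u(t)\ge(\Psi-P(t))_+ . \tag{A.6}$$

We first remove small values of $b$. If $r>2$, put $b_*:=b_0$. If $r=2$, choose $b_*\in(0,1/2]$ with $4\int_0^{b_*}|f'(b)|b^{-1}db\le\beta$. The case $a<b_*$ occurs only for $r=2$, and then $\Psi\ge\lambda/\lambda_*=\sqrt{1-a^2}\ge1/2$. Since $\kappa(t/b)\le2\kappa(t)/b^2$, the interval $(a,b_*)$ contributes at most $\beta\Psi\kappa(t)$ to (A.6).

Partition $[\max(a,b_*),1]$ into at most $C$ intervals $[b_i,b_{i+1}]$, $i\ge1$, with $b_{i+1}\le(1+\beta)b_i$. Let $m_i$ be the integral of $b|f'(b)|$ over the $i$-th interval, and add one further pair $(b_i,m_i)=(1,2\beta\Psi)$. By (A.6), (A.2) and $\Psi\le\lambda$,
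$$\sum_im_i\kappa(t/b_i)\ge(\Psi-P(t))_++\beta\Psi\kappa(t),\qquad\sum_i\frac{m_i}{b_i}\le(1+3\beta)\lambda . \tag{A.7}$$

With $M_i:=\ell m_i/2$, define
$$G(x):=\hat\chi(x/2)^2\prod_iG_i(x)^2,\qquad G_i(x):=\frac{\cosh\big(M_i\sqrt{1-|x|^2/b_i^2}\big)}{\cosh M_i}.$$
Each $G_i$ is real and bounded on $\mathbb R^d$ and extends to an entire function. For $z\in\mathbb C^d$ we have $|\operatorname{Re}\sqrt{b^2-z\cdot z}|\le b+|\operatorname{Im}z|$. By the Paley–Wiener–Schwartz theorem, $G_i$ has spectrum in the ball of radius $M_i/b_i$. So $G$ is a nonnegative Schwartz function, and by (A.7) its spectrum lies in the required ball.

On $\mathbb R^d$ we have $|G_i(x)|\le2e^{-M_i\kappa(|x|/b_i)}$. For $|x|\le b_i$ we also have $G_i(x)\ge e^{-M_i\kappa(|x|/b_i)}$, because $\log\cosh$ is 1-Lipschitz. By (A.7) and (2.3), $\ell\sum_im_i/b_i^2\le C\ell\lambda\le CN$. Therefore $G\ge c$ on $\{|x|\le b_*N^{-1/2}\}$, and $\int G\ge cN^{-d/2}$.

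Let $Y$ have density $G/\int G$. By (A.7), this density is at most
$$CN^{d/2}\,\hat\chi(x/2)^2\exp\big(-\ell(\Psi-P(|x|))_+-\beta N\kappa(|x|)\big).$$
For $|x|>1$ the exponential equals $e^{-(1+\beta)N}$. For $|x|\le1$ it is at most
$$e^{-\beta N|x|^2/2}\min\big(1,e^{\ell-N-\ell|x|^r}\big).$$
Integration gives (A.4) and (A.5). ∎

The last lemma is the standard spectral proof of the central limit theorem, with uniform constants.

**Lemma A.4.** *Let $w\in\mathcal W_\varepsilon$, $|h|\le M$ and $\mu(h)=0$, and put $m:=\mu(h(-\mathcal L)^{-1}h)$. For $t\in\mathbb R$ and $T\ge1$,*
$$\big|\mathbb E_{\theta,w}e^{it\sqrt T\langle h\rangle_T}-e^{-mt^2}\big|\le C(t,M)\,T^{-1/2}.$$

*Proof.* Put $z:=it/\sqrt T$, $\psi_1:=(-\mathcal L)^{-1}h$ and $\psi_2:=(-\mathcal L)^{-1}(h\psi_1-m)$. By the Poincaré inequality, both functions are uniformly bounded in $L^2(\mu)$. The function $\psi:=1+z\psi_1+z^2\psi_2$ satisfies
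$$(\mathcal L+zh)\psi=z^2m+z^3h\psi_2=z^2m\psi+O(|z|^3)\quad\text{in }L^2(\mu).$$
Since $z$ is imaginary, $\mathcal L+zh$ generates a contraction semigroup. Duhamel's formula gives $e^{T(\mathcal L+zh)}\psi=e^{-mt^2}\psi+O(T|z|^3)$. By the Feynman–Kac formula, the expectation in the statement equals $\mu(e^{T(\mathcal L+zh)}1)$. The claim follows because $\psi=1+O(|z|)$. ∎

## References

[1] A. Abdulle, G. Garegnani, G. A. Pavliotis, A. M. Stuart and A. Zanoni. Drift estimation of multiscale diffusions based on filtered data. *Found. Comput. Math.* 23 (2023).

[2] D. Bakry, F. Barthe, P. Cattiaux and A. Guillin. A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.* 13 (2008).

[3] D. Batenkov, L. Demanet and H. N. Mhaskar. Stable soft extrapolation of entire functions. *Inverse Problems* 35 (2019).

[4] A. Beurling and P. Malliavin. On Fourier transforms of measures with compact support. *Acta Math.* 107 (1962).

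[5] J. I. Borodavka, M. Hirsch, S. Krumscheid and A. Zanoni. Nonparametric estimation of homogenized invariant measures from multiscale data via Hermite expansion. arXiv:2510.25521.

[6] J. I. Borodavka and S. Krumscheid. Limit theorems for one-dimensional homogenized diffusion processes. arXiv:2503.06691.

[7] J. I. Borodavka, S. Krumscheid and G. A. Pavliotis. A minimum distance estimator approach for misspecified ergodic processes. arXiv:2506.12432.

[8] V. S. Buyarov and E. A. Rakhmanov. Families of equilibrium measures in an external field on the real axis. *Sb. Math.* 190 (1999).

[9] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II and III. *Ann. Statist.* 19 (1991).

[10] S. Gailus and K. Spiliopoulos. Statistical inference for perturbed multiscale dynamical systems. *Stochastic Process. Appl.* 127 (2017).

[11] G. H. Hardy. A theorem concerning Fourier transforms. *J. London Math. Soc.* 8 (1933).

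[12] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46 (1987).

[13] W. Huang and H. Zhang. Sharp rates for optimal recovery of bandlimited functions from localized oversampling. arXiv:2611.11461.

[14] S. Krumscheid, G. A. Pavliotis and S. Kalliadasis. Semiparametric drift and diffusion estimation for multiscale diffusions. *Multiscale Model. Simul.* 11 (2013).

[15] O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35 (1990).

[16] B. F. Logan. *Properties of High-Pass Signals.* Ph.D. thesis, Columbia University, 1965.

[17] G. W. Morgan. A note on Fourier transforms. *J. London Math. Soc.* 9 (1934).

[18] G. A. Pavliotis and A. M. Stuart. Parameter estimation for multiscale diffusions. *J. Stat. Phys.* 127 (2007).

[19] T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.

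[20] E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields.* Springer, 1997.

[21] G. J. van der Maas. A simplified calculation for Dolph–Tchebycheff arrays. *J. Appl. Phys.* 25 (1954).

[22] R. Zwanzig. Diffusion in a rough potential. *Proc. Natl. Acad. Sci. USA* 85 (1988).
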